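# Uniform Edgeworth Expansions for Local Polynomial Regression with Arbitrary Outcome Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish Edgeworth expansions for conventional and robust bias corrected local polynomial $t$ statistics, uniformly in the data generating process. The expansions (i) need no smoothness of the outcome distribution for the usual continuous kernels, (ii) may have any number of terms and use only the moments that appear in them, and (iii) allow a bias that does not vanish. The remainder is the sum of a moment term and a kernel term. We show that the first is optimal, and that the exponent of the second is optimal for local constant fits. For the uniform kernel with a single bandwidth, we determine exactly which statistics admit an expansion under all outcome distributions.

## 1. Introduction

Consider a random sample of size $n$ from a distribution $F$ satisfying
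$$Y=\mu(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0,\qquad E[\varepsilon^2\mid X]=v(X).$$
The target is $\theta=\mu^{(\nu)}(x_0)$, at an interior or boundary point $x_0$. Inference is based on $T=(\hat\theta-\theta)/\hat\vartheta$, where $\hat\theta$ is a local polynomial estimator with bandwidth $h$, possibly bias corrected, and $\hat\vartheta$ is its sandwich standard error. Write $N=nh$, and let $\Psi$ be the standardized bias.

The closest earlier result is Theorem 1 of Calonico, Cattaneo and Farrell [8], henceforth CCF, which builds on [7, 10, 15, 16]. It gives a two-term Edgeworth expansion of $T$ with remainder $o(N^{-1}+\Psi^2)$, uniformly over a class of distributions. It assumes a joint density for $(Y,X)$, more than eight moments, and $\Psi\to0$. We strengthen this theorem in three ways.

First, the outcome may be binary, a count, or otherwise singular, and its conditional law may vary arbitrarily with $x$. The smoothing usually supplied by Cramér's condition comes instead from observations with small regression weights. That variation in weights can smooth a discrete linear statistic goes back at least to Albers, Bickel and van Zwet [2]. Here the statistic is Studentized with estimated residuals. The weak Cramér conditions of [3, 17] admit some discrete laws, but they still restrict the law of the summands.

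Second, the expansion has any order and requires only the natural moments. With $q\ge4$ bounded conditional moments and the usual bandwidths, the remainder is
$$O\big(N^{-(q-2)/2}+N^{-a-1/2+\eta}\big)\quad\text{for every }\eta>0 .$$
Here $a=1$ for the triangular and Epanechnikov kernels, $a=2$ for the biweight kernel, and $a$ is arbitrarily large under the density assumption of CCF. A remainder $o(N^{-1})$ needs only uniformly integrable fourth powers. For Studentized or self-normalized means, comparable moment conditions were obtained by Hall [14], Beckedorf and Rohde [5] and Das [11], all under nonsingularity or Cramér's condition. For expansions of cluster-robust statistics conditional on the regressors, see [13].

Third, the bias need only be bounded. This covers mean squared error optimal bandwidths, which are used by bias-aware intervals [4].

We also correct two of the polynomials printed in CCF and repair their treatment of the uniform kernel. Section 2 gives the setup, Section 3 the expansions, and Section 4 the lower bounds. The appendix lists the terms, and the supplement contains the proofs.

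## 2. Model Assumptions and Estimators

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $F$. A boundary point is taken to be a left endpoint.

**Assumption 1.** Fix integers $m\ge4$ and $S\ge\nu$, and a neighborhood of $x_0$, one-sided at a boundary. For every $F$ in the class $\mathscr F$ and every $x$ in this neighborhood, $X$ has a density with $c\le f(x)\le C$, and
$$v(x)\ge c,\qquad E[|\varepsilon|^m\mid X=x]\le C .$$
The function $\mu$ is $S$ times differentiable at $x_0$.

Let $p\ge\nu$ be the polynomial order, $U_i=(X_i-x_0)/h$, and $\mathbf r_p(u)=(1,u,\dots,u^p)'$. For the conventional statistic, put $k=p$ and $\rho=1$. For the robust bias corrected (RBC) statistic [7, 9], put $k=p+1$ and let $h/\rho$ be the bandwidth used to estimate the bias. Define
$$\Gamma=\frac1N\sum_i K(U_i)\mathbf r_p\mathbf r_p'(U_i),\quad \Lambda=\frac1N\sum_i K(U_i)\mathbf r_p(U_i)U_i^{p+1},\quad \bar\Gamma=\frac1N\sum_i K(\rho U_i)\mathbf r_k\mathbf r_k'(U_i),$$
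$$\hat\ell(u)=\nu!\,\mathbf e_\nu'\Gamma^{-1}\big\{K(u)\mathbf r_p(u)-\mathbb 1_{\{k=p+1\}}\Lambda\,\mathbf e_{k}'\bar\Gamma^{-1}K(\rho u)\mathbf r_k(u)\big\},$$
where $\mathbf e_j$ selects the coefficient of $u^j$. With $\hat{\boldsymbol\beta}=\bar\Gamma^{-1}N^{-1}\sum_iK(\rho U_i)\mathbf r_k(U_i)Y_i$, set
$$\hat\theta=\frac1{Nh^\nu}\sum_i\hat\ell(U_i)Y_i,\qquad \hat\vartheta^2=\frac1{N^2h^{2\nu}}\sum_i\hat\ell(U_i)^2\{Y_i-\mathbf r_k(U_i)'\hat{\boldsymbol\beta}\}^2 .$$
These give the two fixed-$n$ Studentized statistics of CCF. We put $T=0$ when it is undefined. The weights satisfy
$$N^{-1}\sum_i\hat\ell(U_i)U_i^j=\nu!\,\mathbb 1_{\{j=\nu\}},\qquad 0\le j\le k. \tag{1}$$

**Assumption 2.** The kernel $K$ is bounded, even, positive on $(-1,1)$ and zero outside $[-1,1]$. In addition, one of the following holds.

- **(A)** $K$ is Lipschitz on $\mathbb R$. Set $a=1$.
- **(B)** $\rho=1$ and $K$ is Lipschitz on $[-1,1]$. Either $\nu\ge1$, or $k\ge2$, or $k=1$ and $x_0$ is a boundary point. Set $a=1$.
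- **(C)** $\rho=1$, $K(u)\asymp(1-|u|)^a$ on $[-1,1]$ for some $a\ge1$, and the densities $f$ are equicontinuous at $x_0$.
- **(D)** For each $x$ in the neighborhood, the law of $\varepsilon$ given $X=x$ dominates $c$ times Lebesgue measure on some interval of length $c$. Let $a\ge1$ be arbitrary.

Cases (A)–(C) place no restriction on the outcome, and (B) includes the uniform kernel. Case (D) weakens the density condition of CCF.

The estimation window is $\mathcal U=\{u:|u|\le\max(1,1/\rho)\}$, intersected with $[0,\infty)$ at a boundary. Let $g$ be $\mu$ minus its Taylor polynomial of degree $\min(k,S)$ at $x_0$. Write $\langle W\rangle=h^{-1}E[W]$. Let $\ell$ be $\hat\ell$ with $\Gamma,\Lambda,\bar\Gamma$ replaced by their means, multiplied by the positive number that makes $\langle\ell(U)^2\varepsilon^2\rangle=1$. Finally, define
$$\Psi=\sqrt N\,\langle\ell(U)g(X)\rangle,\qquad \bar g=\sup_{u\in\mathcal U}|g(x_0+hu)|,\qquad R=\sqrt N\,\bar g .$$
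Note that $|\Psi|\le CR$.

## 3. Uniform Edgeworth and Coverage Error Expansions

The tails of the errors enter through
$$\delta=N^{-(m-2)/2}\sup_{u\in\mathcal U}E\big[|\varepsilon|^m\min(1,|\varepsilon|/\sqrt N)\,\big|\,X=x_0+hu\big].$$
If conditional moments of order $q$ are bounded and $m=\lfloor q\rfloor$, then $\delta=O(N^{-(q-2)/2})$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $h\to0$, $N\to\infty$ and $c\le\rho\le C$. Suppose that $|\Psi|\le C$ and $R\le CN^{1/4}$ on $\mathscr F$, and fix $\eta\in(0,1/4)$.*

*(i) For all large $n$ and all $F\in\mathscr F$,*
$$\sup_z\Big|P_F[T\le z]-\Phi(z-\Psi)-\phi(z-\Psi)\sum_{j=1}^{m-2}\frac{\omega_j(z-\Psi)}{N^{j/2}}\Big|\le C\Big\{\delta+\frac{1+R}{N^{a+1/2-\eta}}\Big\}. \tag{2}$$
*The $\omega_j$ are nonrandom polynomials whose degrees and coefficients are bounded uniformly in $n$ and $F$. The polynomial $\omega_j$ depends on $F$ only through $f$, $\mu$ and the conditional moments of $\varepsilon$ of order at most $j+2$.*

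*(ii) For $m=4$, (2) holds with the explicit polynomials in the appendix, after $C(R+R^2)/N$ is added to its right side.*

The main step of the proof bounds the characteristic function of $T$ at a large frequency $t$. In cases (A)–(C) we use only observations whose normalized weights are of order $1/|t|$. At that frequency their errors are probed on a bounded scale, where a positive variance is enough to give cancellation. Their effect on the standard error is too small to undo it.

**Corollary 1.** *In Theorem 1 take $m=4$, and let $\varepsilon^4$ be conditionally uniformly integrable over $x$ and $F$. Let $\gamma_3$ and $\omega_2$ be as in the appendix. Then, uniformly in $z$ and $F$,*
$$P_F[T\le z]=\Phi(z)+\phi(z)\Big\{\frac{\gamma_3(2z^2+1)}{6\sqrt N}-\Psi+\frac{\omega_2(z)}N-\frac{z\Psi^2}2+\frac{\gamma_3z^3\Psi}{3\sqrt N}\Big\}+r_n,$$
*where $r_n=o(N^{-1})+O(|\Psi|^3+(R+R^2)/N)$. For $z=\Phi^{-1}(1-\alpha/2)$, with a remainder of the same order,*
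$$P_F\big[|\hat\theta-\theta|\le z\hat\vartheta\big]=1-\alpha+\phi(z)\Big\{\frac{2\omega_2(z)}N-z\Psi^2+\frac{2\gamma_3z^3\Psi}{3\sqrt N}\Big\}+r_n .$$

### 3.1 Bias Details

If $\mu^{(S)}$ is Hölder with exponent $s$, as in CCF, then $\bar g=O(h^{\min(k+1,S+s)})$. The bias rates in CCF have the form $\sqrt N h^\zeta$ with $\zeta\le\min(k+2,S+s)$. Whenever such a rate tends to zero, $\bar g=O(h^{\zeta/2})=o(N^{-1/4})$, so our condition on $R$ holds.

If $\zeta=\min(k+1,S+s)$, then in fact $R\to0$, and Corollary 1 has remainder $o(N^{-1})+O(|\Psi|^3)$. Larger values of $\zeta$ arise from symmetry at interior points. In that case $R^2/N=O(h^{2k+2})$, so for $k\ge1$ the term $(R+R^2)/N$ is of smaller order than the coverage error rate $N^{-1}+Nh^{2\zeta}\ge2h^{\zeta}$.

### 3.2 The Uniform Kernel

The proof in CCF asserts Cramér's condition for a vector that has $K(U)$ as one coordinate. For the uniform kernel this coordinate is lattice valued, so the condition fails. Case (D) shows that an expansion holds nevertheless. For discrete outcomes, the answer depends on the order of the fit, as we show next.

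## 4. Lower Bounds for the Remainder

**Theorem 2.** *Let $X$ be uniform on an interval, $\mu=0$, $h\to0$ and $N\to\infty$. The following hold for all large $n$.*

*(a) Fix $q\ge4$, an integer $m\ge4$, and $K,p,\nu,\rho$. There are two sequences of error laws, independent of $X$ and satisfying (D), with bounded $q$th moments and identical moments up to order $m$, whose values of $P[T\le2]$ differ by at least $cN^{-(q-2)/2}$.*

*(b) Let $k=0$ and $K(u)\asymp(1-|u|)^a$. There are bounded errors with $v\ge c$ for which $P[T=0]\ge cN^{-a-1/2}$.*

*(c) Let $K$ be uniform and $\rho=1$, and suppose (B) fails. That is, $\nu=0$ and either $k=0$, or $k=1$ and $x_0$ is interior. Let $\varepsilon$ be a fair sign independent of $X$. Then $\sup_z|P[T\le z]-G_n(z)|\ge cN^{-1/2}$ for any uniformly Lipschitz functions $G_n$.*

Part (a) shows that the moment term in (2) is optimal. With $q=4$, it shows that uniform integrability in Corollary 1 cannot be relaxed to boundedness. The construction follows the idea of Das [11, Proposition 2.9] for self-normalized means.

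By (a) and (b), the best uniform remainder exponent for local constant fits under (C) is exactly $\min\{(q-2)/2,\ a+1/2\}$.

Part (c) shows that (B) is necessary for the uniform kernel when the outcome is unrestricted. With binary data, the interior local linear statistic exhibits lattice effects of the kind anticipated by Hall [15]. Its RBC version with $\rho=1$ has a valid two-term expansion.

## 5. Conclusion

Higher-order approximations for local polynomial inference hold for discrete outcomes and under optimal moment conditions. Our results concern fixed-$n$ Studentization with $\rho$ bounded away from zero, the implementation that CCF recommend. Their statement also mentions other Studentizations and allows $\rho\to0$, and we do not treat those cases. We also leave open the best kernel exponent when $k\ge1$, and discrete outcomes with a discontinuous kernel and $\rho\neq1$.

## Appendix: Terms of the Edgeworth Expansion

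Write $\ell=\ell(U)$, $\mathbf r=\mathbf r_k(U)$ and $\mathbf q=(E\bar\Gamma)^{-1}K(\rho U)\mathbf r$. Define
$$\gamma_j=\langle\ell^j\varepsilon^j\rangle,\qquad \Xi=\langle\ell^2\mathbf r\mathbf r'\rangle,\qquad \mathbf d=\langle\ell\varepsilon^2\mathbf q\rangle,$$
$$\beta_0=\langle(\mathbf q'\Xi\mathbf q-2\ell^2\mathbf r'\mathbf q)\varepsilon^2\rangle,\qquad \beta_2=\mathbf d'\Xi\mathbf d-2\langle\ell^3\varepsilon^2\mathbf r'\rangle\mathbf d .$$
Then
$$\omega_1(x)=\gamma_3\Big\{\frac{2x^2+1}6+\frac{\Psi x}2\Big\},$$
$$\omega_2(x)=\frac{\gamma_4}{12}(x^3-3x)-\frac{\gamma_3^2}{18}(x^5+2x^3-3x)+\frac x2\{\beta_0+\beta_2(x^2-1)\}.$$

The arXiv version of CCF has $2z^2-1$ in place of $2z^2+1$, and its $N^{-1}$ term has no fifth-degree part. As a check on our formulas, take $k=0$, the uniform kernel, constant $\mu$ and errors independent of $X$. Then $T$ is Student's statistic on a binomial number of observations with mean $n_0$, say, and $\beta_0=\beta_2=-N/n_0$. Our terms reduce to the classical ones [16, Section 2.6].

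---

# Supplement: Proofs

## S.1 Setup

All bounds are uniform in $F$, and $n$ is large. Put
$$\tau=N^{-1/2},\qquad \xi=\eta/(4a),\qquad t_n=N^{a+1/2-\eta}/(1+R).$$
Then $\bar g=\tau R\le C\tau^{1/2}$, and $v\ge c$ implies $\delta\ge c\tau^{m-1}$. A quantity is *negligible* if it is $O(N^{-M})$ for every $M$. Sums run over $I=\{i:U_i\in\mathcal U\}$. We write $v_i=v(X_i)$, $g_i=g(X_i)$ and $\mathbf r_i=\mathbf r_k(U_i)$. Quotients by $\bar g$ are zero if $\bar g=0$.

**The design.** A *local average* is $N^{-1}\sum_{i\in I}b(X_i)$ with $b$ bounded. Write $\hat\ell=\hat{\boldsymbol\alpha}'\mathbf k$, where $\mathbf k(u)$ stacks $K(u)\mathbf r_p(u)$ and $K(\rho u)\mathbf r_k(u)$, and $\hat{\boldsymbol\alpha}$ is a smooth function of $(\Gamma,\Lambda,\bar\Gamma)$. Let $\mathcal E$ be the event on which:

- **(E1)** the local averages $|I|/N$, $\Gamma$, $\Lambda$, $\bar\Gamma$, $N^{-1}\sum\mathbf k\mathbf k'(U_i)v_i$ and $N^{-1}\sum\mathbf k(U_i)g_i/\bar g$ are within $\tau N^\xi$ of their means;
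- **(E2)** every subinterval of $\mathcal U$ of length $N^{-1+2\xi}$ contains at least $N^\xi$ of the $U_i$.

The probability of $\mathcal E^c$ is negligible. For (E1) use Bernstein's inequality. For (E2) use Chernoff's bound on a grid of $O(N)$ intervals.

The eigenvalues of $E\Gamma$ and $E\bar\Gamma$ lie in $[c,C]$, so $|\hat{\boldsymbol\alpha}|\le C$ on $\mathcal E$. By (1) with $j=\nu$ and the Cauchy–Schwarz inequality, $\hat\sigma^2=N^{-1}\sum\hat\ell(U_i)^2v_i$ lies in $[c,C]$ on $\mathcal E$. Put
$$w_i=\tau\hat\ell(U_i)/\hat\sigma,\qquad \psi=\sum w_ig_i .$$
Then $\sum w_i^2v_i=1$, $|w_i|\le C\tau$ and $|I|\le CN$. Consequently,
$$|w_i|\ge c\tau\quad\text{for at least }cN\text{ indices}. \tag{S.1}$$

By Rosenthal's inequality, a local average differs from its mean by $O(\tau)$ in every $L^j$. Let $W$ be a function of local averages with bounded first and second derivatives on the region allowed by $\mathcal E$, and let $\bar W$ be its value at the means. Taylor's formula, whose linear term has mean zero, gives
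$$\|(W-\bar W)\mathbb 1_{\mathcal E}\|_j=O(\tau),\qquad E[(W-\bar W)\mathbb 1_{\mathcal E}]=O(\tau^2). \tag{S.2}$$
This applies to $W=\psi/R$, for which $\bar W=\Psi/R$. Hence
$$\|(\psi-\Psi)\mathbb 1_{\mathcal E}\|_j=O(\bar g),\qquad E[(\psi-\Psi)\mathbb 1_{\mathcal E}]=O(\tau\bar g). \tag{S.3}$$
On $\mathcal E$ we also have $|\psi-\Psi|\le C\bar gN^\xi$, so $|\psi|\le C$, and directly $|\psi|\le CR$.

**The statistic.** Let $\tilde g_i=O(\bar g)$ be the residuals of the degree-$k$ fit applied to the $g_i$. Define
$$A=\sum w_i\varepsilon_i,\qquad Q=\sum w_i^2(\varepsilon_i^2-v_i),\qquad L=(L_1,L_2,L_3)=\sum\mathbf c_i\varepsilon_i,$$
where
$$\mathbf c_i=\big(\tau\bar\Gamma^{-1}K(\rho U_i)\mathbf r_i,\ \ w_i^2\mathbf r_i/\tau,\ \ w_i^2\tilde g_i/(\tau\bar g)\big)=O(\tau).$$
The $i$th regression residual is $\varepsilon_i+\tilde g_i-\tau\mathbf r_i'L_1$. Together with (1), this yields
$$T=(A+\psi)(1+\Delta)^{-1/2},\qquad \Delta=Q+B(L),$$
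where, with $\hat\Xi=\sum w_i^2\mathbf r_i\mathbf r_i'$,
$$B(L)=\tau^2(L_1'\hat\Xi L_1-2L_2'L_1)+2\tau\bar gL_3-2\tau\sum w_i^2\tilde g_i\mathbf r_i'L_1+\sum w_i^2\tilde g_i^2. \tag{S.4}$$
The quadratic, linear and constant coefficients of $B$ are $O(\tau^2)$, $O(\tau\bar g)$ and $O(\bar g^2)$. In particular, all are $O(\tau)$.

## S.2 Proof of Theorem 1(i)

Step (I) replaces $T$ by a smooth statistic. Step (II) expands its conditional distribution. Step (III) averages over the design. In the first two steps, and in the lemmas of Section S.3, we condition on a design in $\mathcal E$.

### Step (I)

Replace $\varepsilon_i$ by $\bar\varepsilon_i=\varepsilon_i\mathbb 1\{\tau|\varepsilon_i|\le1\}$ in $A$, $Q$ and $L$, keeping the same symbols. This changes them with probability $O(\delta)$. Let $\kappa_{ji}=E[\varepsilon_i^j\mid X_i]$. The definition of $\delta$ gives
$$|E(\tau\bar\varepsilon_i)^j-\tau^j\kappa_{ji}|\le\tau^2\delta\quad(j\le m),\qquad E|\tau\bar\varepsilon_i|^j\le\tau^2\delta\quad(j>m). \tag{S.5}$$

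Choose a smooth $\chi:\mathbb R\to[1/2,2]$ with bounded derivatives such that $\chi(y)=(1+y)^{-1/2}$ for $|y|\le1/2$. Regard $\Delta$ and
$$\Theta_\lambda=(A+\psi)\chi(\lambda\Delta),\qquad 0\le\lambda\le1,$$
as functions of $V=(A,Q/\tau,L)$.

Let $\bar m$ be the even member of $\{m-1,m\}$. Lemma S.2 gives $E\Delta^{\bar m}=O(\delta)$. Thus $|\Delta|\le1/2$ and $T=\Theta_1$ outside an event of probability $O(\delta)$.

### Step (II)

Define polynomials $\pi_j$ by $\exp\{y[(1+\Delta)^{-1/2}-1]\}=\sum_j\Delta^j\pi_j(y)$. In particular,
$$\pi_0=1,\qquad \pi_1=-y/2,\qquad \pi_2=(3y+y^2)/8,$$
and $\pi_j(0)=0$ for $j\ge1$. Taylor's formula in $\lambda$ gives
$$Ee^{\mathrm it\Theta_1}=\sum_{j<\bar m}E\big[\Delta^j\pi_j(\mathrm it(A+\psi))e^{\mathrm it(A+\psi)}\big]+\mathcal R(t). \tag{S.6}$$
The remainder is a finite sum of integrals over $\lambda$, with bounded weights, of terms
$$t^lE\big[\Delta^{\bar m}(A+\psi)^l\chi_l(\lambda\Delta)e^{\mathrm it\Theta_\lambda}\big],\qquad 1\le l\le\bar m,$$
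where each $\chi_l$ is smooth and bounded together with its derivatives.

The function $B$ and all derivatives of $\Delta$ with respect to $V$ are $O(\tau(1+|L|^2))$. Therefore $\Delta^{\bar m}(A+\psi)^l$ and all its derivatives are bounded by
$$C(Q^{\bar m}+\tau^{\bar m})(1+A^2+|L|^2)^C .$$
This has mean $O(\delta)$ by Lemma S.2. Lemma S.3 now gives
$$\int_{|t|\le\log^2N}|\mathcal R(t)|\,\frac{dt}{|t|}=O(\delta).$$

In the sum in (S.6), each factor $A+\psi$ is produced by applying $-\mathrm i\,d/dt$ to $E[\Delta^je^{\mathrm it(A+\psi)}]$. Replace this expectation by $e^{\mathrm it\psi-t^2/2}P_j(\mathrm it)$, with $P_j$ from Lemma S.4, and call the resulting sum $\widehat G(t)$. It is the Fourier–Stieltjes transform of a function
$$G(z)=\Phi(z-\psi)+\phi(z-\psi)\sum_{j=1}^{m-2}\tau^j\hat\omega_j(z-\psi).$$
The polynomials $\hat\omega_j$ have bounded degrees and coefficients, and $\hat\omega_j$ involves error moments only up to order $j+2$.

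The sum in (S.6) and $\widehat G$ are entire, and both equal one at $t=0$. By Lemma S.4 and Cauchy's estimates, their difference is $O(\delta|t|e^{-t^2/4})$ for real $|t|\le\log^2N$. For $\log^2N<|t|\le t_n$, $\widehat G(t)$ is negligible, and so is $Ee^{\mathrm it\Theta_1}$ by Lemma S.3.

Esseen's inequality [12, Section XVI.3] states that
$$\sup_z|P[\Theta_1\le z]-G(z)|\le C\int_{-t_n}^{t_n}\frac{|Ee^{\mathrm it\Theta_1}-\widehat G(t)|}{|t|}\,dt+\frac{C\sup|G'|}{t_n}.$$
Combining it with Step (I), we obtain on $\mathcal E$
$$\sup_z|P[T\le z\mid X_1,\dots,X_n]-G(z)|\le C(\delta+1/t_n). \tag{S.7}$$

### Step (III)

Put $x=z-\Psi$. Holding the coefficients of the $\hat\omega_j$ fixed, expand $G$ in its argument $x-(\psi-\Psi)$ about $x$, with remainder $O(|\psi-\Psi|^{2m-2})$. Multiply by $\mathbb 1_{\mathcal E}$ and take expectations. By (S.3) and $\bar g^2\le C\tau$, the remainder contributes $O(\tau^{m-1})$.

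Apart from $\Phi(x)$, the term containing $\tau^j(\psi-\Psi)^l$ becomes $\phi(x)$ times a polynomial. Its coefficients are $O(\tau^{j'})$, where $j'=\max(1,j+\lfloor l/2\rfloor)$; the case $(j,l)=(0,1)$ uses the second bound in (S.3). Include this term in $\tau^{j'}\omega_{j'}$ if $j'\le m-2$. Otherwise it is $O(\delta)$. Since $j'\ge j$, the assertion about moments is preserved. Together with (S.7), this proves (2). ∎

## S.3 Lemmas

**Lemma S.1.** *In cases (A)–(C), if $N^{-a+3\eta/4}\le y\le c$, then at least $N^\xi$ indices satisfy $c\tau y\le|w_i|\le\tau y$. In case (C) they can be chosen so that $|\mathbf c_i|\le C|w_i|$.*

*Proof.* In cases (A) and (B), $\hat\ell$ is Lipschitz on $\mathcal U$ with a bounded constant, and $\max|\hat\ell|\ge c$. It also has a zero in $\mathcal U$. In (A), it vanishes at the right endpoint. In (B), a constant sign would contradict (1): take $j=0$ if $\nu\ge1$, and otherwise $j=2$, or $j=1$ at a boundary. Hence $\hat\sigma y/2\le|\hat\ell|\le\hat\sigma y$ on an interval of length $cy$, and (E2) applies.

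In case (C), $\hat\ell=K\hat P$ for a polynomial $\hat P$ of degree at most $k$. By (1), (E1) and equicontinuity, $f(x_0)\hat P$ converges to the polynomial $P$ defined by $\int_{\mathcal U}KPu^j\,du=\nu!\mathbb 1_{\{j=\nu\}}$ for $j\le k$. We claim that $P(1)\ne0$.

At a boundary, $P$ is orthogonal on $(0,1)$, with weight $K$, to $k$ monomials. These form a Chebyshev system by Descartes' rule of signs. So $P$ changes sign $k$ times in $(0,1)$ and has no other zero. At an interior point, symmetry gives $P(u)=u^{\nu\bmod2}P_*(u^2)$, and the same argument applies to $P_*$.

Therefore $|\hat\ell(u)|\asymp K(u)\asymp(1-u)^a$ near $u=1$, and $|\mathbf c_i|\le C\tau K(U_i)\le C|w_i|$ there. The required bounds on $w_i$ hold on an interval of length $cy^{1/a}\ge N^{-1+2\xi}$, and (E2) applies again. ∎

**Lemma S.2.** *For each integer $j\ge0$ and each monomial $\Pi$ in $(A,L)$, $|E[Q^j\Pi]|\le C(\tau^j+\delta)$.*

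*Proof.* By (S.5), the means of $A$, $L$ and $Q$ are $O(\delta)$. Consider a joint cumulant of $j_1$ copies of $Q$ and $j_2$ coordinates of $(A,L)$, with $j_1+j_2\ge2$. By independence, Hölder's inequality and (S.5), its modulus is at most
$$C\sum_iE|\tau\bar\varepsilon_i|^{2j_1+j_2}\le C(\tau^{2j_1+j_2-2}+\delta)\le C(\tau^{j_1}+\delta).$$
The moment–cumulant formula completes the proof. ∎

The next lemma replaces Cramér's condition. Its proof uses a block of observations that depends on the frequency, a device familiar from $U$-statistics [6], and a Bernoulli decomposition of the errors, as in [1].

**Lemma S.3.** *Let $\Pi$ be a polynomial with bounded degree and coefficients, and put $\Pi^*=\sum_\alpha|\partial^\alpha\Pi|$, including $\alpha=0$. Let $\chi_*$ be smooth and bounded together with its derivatives. For every $M$, uniformly in $\lambda\in[0,1]$ and $|t|\le t_n$,*
$$\big|E[\Pi(V)\chi_*(\lambda\Delta)e^{\mathrm it\Theta_\lambda}]\big|\le Ce^{-c|t|}E\Pi^*(V)+CN^{-M}.$$

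*Proof.* We may assume $|t|\ge1$. Each moment of $V$ is at most polynomial in $N$, so events of negligible probability can be discarded by the Cauchy–Schwarz inequality.

*1. Extracting signs.* We represent $\bar\varepsilon_i=b_i+d_i\zeta_i$, where $d_i\ge0$ and $\zeta_i$ is a fair sign independent of $(b_i,d_i)$. This is done independently over $i$. Call $i$ *active* if $d_i>0$.

Take independent copies $\varepsilon',\varepsilon''$ of $\bar\varepsilon_i$. The event $\{|\varepsilon'|,|\varepsilon''|\le C,\ |\varepsilon'-\varepsilon''|\ge c\}$ has probability at least $c$, by the Paley–Zygmund and Chebyshev inequalities. On it put $b_i=(\varepsilon'+\varepsilon'')/2$ and $d_i=|\varepsilon'-\varepsilon''|/2$. Off it put $b_i=\varepsilon'$ and $d_i=0$. Because the event is symmetric, $b_i+d_i\zeta_i$ has the required law. Active indices have $d_i\asymp1$ and $|b_i|\le C$.

In case (D), we can instead arrange that $d_i\in\{0,d\}$ for any prescribed small $d>0$. The interval in (D) lies in $[-C,C]$ by the moment bound. Cover at least half of it by disjoint subintervals $[y,y+4d]$. The uniform law on such a subinterval is that of $b+d\zeta$, with $b$ uniform on $[y+d,y+3d]$. Assign $d_i=0$ to the remaining mass. Again $i$ is active with probability at least $c$, and then $|b_i|\le C$.

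*2. Choosing a block.* We choose a set $J\subset I$ and a number $\varrho\le C$, depending only on $t$ and the design, with three properties:

- **(a)** For $i\in J$, $|tw_i|d_i\le1/3$ and $\tau^2(1+R)N^{2\xi}|\mathbf c_i|=o(|w_i|)$.
- **(b)** Outside an event of negligible probability, $\sum_J(tw_id_i)^2\ge c\min(|t|,N^\xi)$.
- **(c)** $\sum_Jd_i^2(|w_i|+|\mathbf c_i|)^2\le\varrho^2$ and $|t|\tau N^\xi\varrho^2\le CN^{-\xi}$.

Let $c_1$, and then $c_2$, be sufficiently small constants.

If $|t|\le c_1\sqrt N$, take $\lceil cN/|t|\rceil$ indices from (S.1), use the first representation, and set $\varrho^2=C/|t|$.

If $|t|>c_1\sqrt N$ and (D) holds, take $\lceil N^\xi\rceil$ indices from (S.1). Use $d=c_2/(\tau|t|)$ and $\varrho^2=CN^\xi/t^2$.

If $|t|>c_1\sqrt N$ and one of (A)–(C) holds, take $\lceil N^\xi\rceil$ indices from Lemma S.1 with $y=c_2/(\tau|t|)$, and use the first representation. Set $\varrho^2=CN^\xi/t^2$ in case (C), and $\varrho^2=CN^\xi\tau^2$ in cases (A) and (B).

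In every case $|J|\ge N^\xi$. So at least $c|J|$ indices are active outside an event of negligible probability, which gives (b). Whenever $|\mathbf c_i|\le C|w_i|$ on $J$, (a) and (c) follow directly from $R\le CN^{1/4}$ and $\xi<1/16$. The remaining case is (A) or (B) with large $|t|$. There $|\mathbf c_i|/|w_i|\le C\tau|t|$, and both properties follow from
$$|t|\tau^3(1+R)N^{2\xi}\le N^{2\xi-\eta}=N^{-2\xi}.$$

*3. Linearizing the phase.* Let $\mathcal G$ be generated by everything except the signs $\zeta_i$, $i\in J$. Then $V=V^\circ+Z$, where $V^\circ=E[V\mid\mathcal G]$ and
$$Z=\sum_J\zeta_i\mathbf a_i,\qquad \mathbf a_i=d_i\,(w_i,\ 2w_i^2b_i/\tau,\ \mathbf c_i),\qquad \sum_J|\mathbf a_i|^2\le C\varrho^2 .$$
By Lemma S.2 and Jensen's inequality, $A^\circ$ and $L^\circ$ have bounded moments of every order. We may therefore assume that $|A^\circ|+|L^\circ|\le N^\xi$, and that the bound in (b) holds.

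On the region $|A|+|L|\le3N^\xi$, (S.4) gives $\nabla_L\Delta=O(\tau^2(R+N^\xi))$. Thus $\nabla\Delta=O(\tau)$ and $\nabla^2\Delta=O(\tau^2)$, and higher derivatives vanish. On this region the $j$th derivatives of $\chi_*(\lambda\Delta)$ are $O(\tau^j)$. For $j\ge2$, those of $\Theta_\lambda$ are $O(\tau^{j-1}N^\xi)$.

Put $\mathbf t=t\nabla\Theta_\lambda(V^\circ)$. Then
$$\mathbf t'\mathbf a_i=td_i\big\{w_i\chi(\lambda\Delta(V^\circ))+O(N^\xi w_i^2)+O(\tau^2(1+R)N^{2\xi}|\mathbf c_i|)\big\}.$$
Both error terms are $o(|w_i|)$, so (a) gives
$$|tw_i|d_i/3\le|\mathbf t'\mathbf a_i|\le1. \tag{S.8}$$

Define
$$H(y)=\chi_*(\lambda\Delta(V^\circ+\varrho y))\exp\big\{\mathrm i[t\Theta_\lambda(V^\circ+\varrho y)-t\Theta_\lambda(V^\circ)-\varrho\,\mathbf t'y]\big\}.$$
Suppose $|\varrho y|\le N^\xi$. By (c), the exponent has gradient $O(N^{-\xi}|y|)$, and its $j$th derivatives are $O(N^{-\xi}\tau^{j-2})$ for $j\ge2$. Hence the $j$th derivatives of $H$ are $O(N^{-\xi j/2}(1+|y|)^j)$. It follows that $H$ equals its Taylor polynomial of degree $j-1$ at zero, which has bounded coefficients, up to an error
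$$O\big(N^{-\xi j/2}(1+|y|)^{2j}\big).$$
The same error bound holds when $|\varrho y|>N^\xi$, since $H$ is bounded and $|y|\ge cN^\xi$ there.

The conditional moments of $Z/\varrho$ are bounded by Khintchine's inequality. Also, $\Pi(V^\circ+\varrho y)$ is a polynomial in $y$ with coefficients $O(\Pi^*(V^\circ))$. Conditionally on $\mathcal G$, the expectation in the lemma therefore has modulus at most
$$C\,\Pi^*(V^\circ)\Big\{\max_{|\alpha|\le j+\deg\Pi}\big|E[(Z/\varrho)^\alpha e^{\mathrm i\mathbf t'Z}\mid\mathcal G]\big|+N^{-\xi j/2}\Big\}. \tag{S.9}$$

*4. Cancellation.* For real $|x|\le1$ and bounded complex $y$,
$$|\cos(x+y)|\le(1-x^2/3)(1+C|y|^2)+C|x||y|\le\exp(-x^2/4+C'|y|^2).$$
By (S.8) and (b), for complex $\mathbf z$ in the unit polydisc,
$$\big|E[e^{\mathrm i(\mathbf t+\mathbf z/\varrho)'Z}\mid\mathcal G]\big|=\prod_J|\cos(\mathbf t'\mathbf a_i+\mathbf z'\mathbf a_i/\varrho)|\le Ce^{-c\min(|t|,N^\xi)}.$$
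Cauchy's estimates give the same bound for the maximum in (S.9).

Finally, $|Z|\le C$ with conditional probability at least $1/2$, and on that event $\Pi^*(V^\circ)\le C\Pi^*(V)$. Thus $E\Pi^*(V^\circ)\le CE\Pi^*(V)$, which is at most polynomial in $N$. Taking expectations in (S.9), with $j$ large, proves the lemma. ∎

**Lemma S.4.** *For each $j\ge0$ and complex $t$ with $|\operatorname{Im}t|\le2$ and $|\operatorname{Re}t|\le2\log^2N$,*
$$E[\Delta^je^{\mathrm itA}]=e^{-t^2/2}\big\{P_j(\mathrm it)+O(\delta(1+|t|)^C)\big\},\qquad P_j=\sum_{l=j}^{m-2}\tau^lP_{jl}.$$
*The polynomials $P_{jl}$ have bounded degrees and coefficients and involve error moments only up to order $l+2$. Moreover, $P_{00}=1$ and $P_0(0)=1$.*

*Proof.* The variables $w_i\bar\varepsilon_i$ are bounded. Taylor's formula and (S.5) give, for every $l\ge0$,
$$E[(\tau\bar\varepsilon_i)^le^{\mathrm itw_i\bar\varepsilon_i}]=\sum_{l'=l}^m\tau^{l'}\kappa_{l'i}\frac{(\mathrm itw_i/\tau)^{l'-l}}{(l'-l)!}+O(\tau^2\delta(1+|t|)^C). \tag{S.10}$$
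For $l=0$ this is $1+O(\tau^2(1+|t|)^2)$, so its logarithm and reciprocal can be expanded. To count powers of $\tau$, treat $w_i/\tau$, $\mathbf c_i/\tau$ and the coefficients of $B/\tau$ as bounded constants, and write $\sum_i=\tau^{-2}N^{-1}\sum_i$. Terms of order $\tau^{m-1}$ are absorbed by $\delta$.

Summing logarithms shows that $\log Ee^{\mathrm itA}+t^2/2$ has an expansion in $\tau,\dots,\tau^{m-2}$ with error $O(\delta(1+|t|)^C)$. All these terms are $o(1)$ in the stated range. Exponentiating proves the case $j=0$.

Now put $\tilde E[W]=E[We^{\mathrm itA}]/Ee^{\mathrm itA}$. This is integration against a product of complex measures of mass one. The moment–cumulant formula and the additivity of cumulants are algebraic identities, so they remain valid.

By (S.10), every joint $\tilde E$-cumulant of $(Q,L)$ has an expansion in $1,\tau,\dots,\tau^{m-2}$ with the same error. A cumulant containing $j_1$ copies of $Q$ starts at order $\tau^{j_1}$ or higher. For cumulants of order at least two, this follows from the count in Lemma S.2. For $\tilde EQ$, it follows from the centering by $v_i$. Since the coefficients of $B$ are $O(\tau)$, $\tilde E\Delta^j$ starts at order $\tau^j$.

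Each $\kappa_{l'i}$ carries a factor $\tau^{l'-2}$ after summation over $i$, and no negative powers occur. This gives the assertion about moments. Multiplying by $Ee^{\mathrm itA}$ completes the proof. ∎

## S.4 Computing the Terms

*Proof of Theorem 1(ii).* Let $m=4$, write $s=\mathrm it$, and put
$$\hat\gamma_j=\tau^{2-j}\sum w_i^j\kappa_{ji},\qquad \varpi=\tau^{-2}\sum w_i^4v_i^2 .$$
Define $\hat\beta_0$ and $\hat\beta_2$ as in the appendix, using $w_i/\tau$, $\bar\Gamma$, $v_i$ and $N^{-1}\sum_i$ in place of $\ell$, $E\bar\Gamma$, $\varepsilon^2$ and $\langle\cdot\rangle$. We discard polynomials with coefficients $O(\tau^3+\tau\bar g+\bar g^2)$.

By (S.10), the leading term of $\tilde E[LL']$ is
$$\sum\mathbf c_i\mathbf c_i'v_i+s^2\Big(\sum\mathbf c_iw_iv_i\Big)\Big(\sum\mathbf c_iw_iv_i\Big)'.$$
Thus (S.4) gives $\tilde EB=\tau^2(\hat\beta_0+\hat\beta_2s^2)$. Similarly, $\tilde EQ=\tau\hat\gamma_3s+\tau^2(\hat\gamma_4-\varpi)s^2/2$, and the second $\tilde E$-cumulant of $Q$ is $\tau^2(\hat\gamma_4-\varpi)$. Therefore
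$$\begin{aligned}
P_0&=1+\tau\hat\gamma_3s^3/6+\tau^2\{(\hat\gamma_4-3\varpi)s^4/24+\hat\gamma_3^2s^6/72\},\\
P_1&=\tau\hat\gamma_3s+\tau^2\{\hat\gamma_3^2s^4/6+(\hat\gamma_4-\varpi)s^2/2+\hat\beta_0+\hat\beta_2s^2\},\\
P_2&=\tau^2\{\hat\gamma_3^2s^2+\hat\gamma_4-\varpi\}.
\end{aligned}$$

Let $f_j(x)$ be $\phi(x)$ times $P_j$, with each $s^l$ replaced by the Hermite polynomial $He_l(x)$. Integration by parts identifies the inverse transform of $\widehat G$ as
$$G(z)=\int_{-\infty}^xf_0+\frac z2f_1(x)-\frac z8f_2(x)+\frac{z^2}8f_2'(x),\qquad x=z-\psi .$$
The term of order $\tau$ is $\tau\phi(x)\hat\gamma_3\{(2x^2+1)/6+\psi x/2\}$.

In the terms of order $\tau^2$, replace $z$ by $x$, at cost $O(\tau^2|\psi|)=O(\tau\bar g)$. After removing the factor $\tau^2\phi(x)$, the coefficients are
$$\begin{aligned}
\hat\gamma_4:&\quad -\frac{He_3}{24}+\frac{xHe_2}4-\frac{x+x^3}8=\frac{x^3-3x}{12},\\
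\hat\gamma_3^2:&\quad -\frac{He_5}{72}+\frac{xHe_4}{12}-\frac{xHe_2+x^2He_3}8=-\frac{x^5+2x^3-3x}{18},\\
\varpi:&\quad \frac{He_3}8-\frac{xHe_2}4+\frac{x+x^3}8=0 .
\end{aligned}$$
The remaining term is $x(\hat\beta_0+\hat\beta_2He_2)/2$. These are the sample versions of the appendix formulas.

Now average over $\mathcal E$. By (S.3), replacing $\psi$ by $\Psi$ costs $O(\tau\bar g+\bar g^2)$. The coefficients $\hat\gamma_j$ and $\hat\beta_j$ are smooth in the averages in (E1), and polynomial in further local averages that are bounded on $\mathcal E$. By (S.2), replacing them by $\gamma_j$ and $\beta_j$ costs $O(\tau^3)$. Since $\tau^3\le C\delta$ and $\tau\bar g+\bar g^2=(R+R^2)/N$, the result follows. ∎

*Proof of Corollary 1.* Uniform integrability gives $\delta=o(N^{-1})$, and the kernel term in (2) is $o((1+R)/N)$. Expand the formula of Theorem 1(ii) in $\Psi$. The derivative at $\Psi=0$ of $\phi(z-\Psi)\omega_1(z-\Psi)$, including the dependence of $\omega_1$ on $\Psi$, is $\phi(z)\gamma_3z^3/3$. The Taylor remainder is $O(|\Psi|^3+\tau\Psi^2+\tau^2|\Psi|)=O(|\Psi|^3+\tau^3)$. This proves the first display.

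By continuity of the approximation, it also holds for $P_F[T<z]$. Subtract its value at $-z$, use that $\omega_2$ is odd, and recall from Step (I) that $T$ is undefined with probability $O(\delta)$. ∎

## S.5 Proof of Theorem 2

**(a)** Compute $\ell$ with $v=1$. It does not depend on $n$. The function
$$\Upsilon(y)=\frac1{|\mathcal U|}\int_{\mathcal U}\Phi\Big(2\sqrt{1+\ell(u)^2y^2}-\ell(u)y\Big)\,du$$
is smooth and bounded, and its limit at infinity exceeds $\Upsilon(0)$. So it is not a polynomial, and some finite difference of order $m+1$ is nonzero. The positive and negative parts of that difference, normalized, are finitely supported laws $\mathcal L_\pm$. They have equal moments up to order $m$, and $\int\Upsilon\,d\mathcal L_+\ne\int\Upsilon\,d\mathcal L_-$.

Take $\varepsilon=Z_0+\sqrt N(\iota W-E[\iota W])$, where $Z_0\sim\mathcal N(0,1)$, $\iota\sim\text{Bernoulli}(N^{-q/2})$ and $W\sim\mathcal L_\pm$ are independent. These two laws have the stated properties.

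If no observation in the window has $\iota=1$, then $T$ has the same conditional law under both. Exactly one such observation occurs with probability $\asymp N^{1-q/2}$, and two or more with probability $O(N^{2-q})$.

Suppose there is exactly one, with $U=u$ and $W=y$. It changes the fitted coefficients by $O_P(\tau)$, and the centering changes the standardized numerator by $O_P(N^{1-q/2})$. Hence $T$ converges in law to $(Z_0+\ell(u)y)/\sqrt{1+\ell(u)^2y^2}$. The location $u$ is uniform on $\mathcal U$, so the conditional probability of $T\le2$ tends to $\int\Upsilon\,d\mathcal L_\pm$. This proves (a).

**(b)** Put $d=N^{-a}$. Let $e(u)=d\lceil K(u)/d\rceil/K(u)\in[1,2]$ if $K(u)\ge d$, and $e(u)=1$ otherwise. Take $\varepsilon=e(U)(\zeta-\zeta')$ with independent fair signs.

The set $\{0<K<d\}$ has length $O(1/N)$. With probability at least $c$, it contains no $U_i$ and $|I|\le CN$. Given such a design,
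$$\sum K(U_i)\varepsilon_i=d(W-W'),$$
where $W$ and $W'$ are i.i.d., centered and integer valued, with variance $O(N/d^2)$. By Chebyshev's inequality, half the mass of $W$ lies on $O(\sqrt N/d)$ integers. The Cauchy–Schwarz inequality gives $P[W=W']=\sum_jP[W=j]^2\ge cd/\sqrt N$. On that event $T=0$.

**(c)** With probability at least $c\tau$, the number $n_1=|I|$ is even and of order $N$, and $\sum_I\varepsilon_i=0$. If $k=0$, then $T=0$ on this event, which proves the claim.

Let $k=1$ and let $x_0$ be interior. Condition on $I$ and on such signs. The $U_i$, $i\in I$, are i.i.d. uniform on $[-1,1]$, and
$$\hat\theta=-\bar U\,\frac{\sum\varepsilon_iU_i}{\sum(U_i-\bar U)^2},\qquad n_1\hat\vartheta^2\to_P1 .$$
The sums $\sum U_i$ and $\sum\varepsilon_iU_i$ are uncorrelated. By the central limit theorem, $\sqrt{n_1}\,T$ converges in law to $-Z_1Z_2$, with $Z_1,Z_2$ independent standard normals.

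For small $y$, $P[|Z_1Z_2|\le y]\ge cy\log(1/y)$. Hence, for each small fixed $y$ and all large $n$,
$$P[|T|\le y\tau]\ge c\,\tau y\log(1/y).$$
A uniformly Lipschitz $G_n$ varies by at most $C\tau y$ on $[-2y\tau,2y\tau]$. Choosing $y$ small enough proves (c). ∎
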